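\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{assumption}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hsig}{\widehat{\sigma}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Optimal Dimension-Free Inference with\\ Multi-Scale Layered Nearest Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bagged nearest neighbor estimators can be debiased by combining subsampling scales. Their rates still deteriorate with the dimensionality $d$, even when the regression function depends on a single covariate. We show that this deterioration disappears when Euclidean neighbors are replaced by layered nearest neighbors, the observations that can vote in a fully grown random forest. The plain average of these neighbors converges only logarithmically. We prove that the mean of their bagged sum is, up to polynomially small terms, a polynomial in the logarithm of the subsampling scale. Its leading coefficient is a known multiple of the regression function at the target, whatever the design density. Extracting this coefficient gives the multi-scale layered nearest neighbors (MLNN) estimator, whose weights are an explicit function of one rank per observation. If the regression function and the unknown density have mixed smoothness of any order $\beta>0$, MLNN attains the pointwise minimax rate $n^{-\beta/(2\beta+1)}(\log n)^{(d-1)(\beta+1)/(2\beta+1)}$, including the logarithmic factor. Weights based on Euclidean distances cannot do better than $n^{-\beta/(2\beta+d)}$. We also prove a Berry--Esseen bound for the jackknife-studentized estimator. It yields valid confidence intervals with the one-dimensional exponent for $d$ as large as $o(\log n/\log\log n)$. For possibly discontinuous regression functions and densities of bounded Hardy--Krause variation, it yields valid intervals of length $n^{-1/3}$, up to logarithms, at almost every point.
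\end{abstract}

\section{Introduction}\label{sec:intro}

Nearest neighbor methods are among the simplest tools of nonparametric regression, since they only rank the observations and weight the responses by rank. Bagging the 1-nearest neighbor rule over subsamples of size $s$ generates such weights automatically (Steele, 2009; Biau, C\'erou and Guyader, 2010). Demirkaya, Fan, Gao, Lv, Vossler and Wang (2024) call the result the distributional nearest neighbors (DNN) estimator. They showed that a signed combination of two subsampling scales, the two-scale DNN (TDNN), is asymptotically normal. For $d\ge2$ it attains the rate $n^{-4/(8+d)}$ when the regression function and the design density have four derivatives. They raised higher smoothness, diverging dimensionality and other notions of distance as open directions. Related extrapolation schemes handle higher smoothness for $k$-nearest neighbors (Okuno and Shimodaira, 2020) and for Mondrian forests (Cattaneo, Klusowski and Underwood, 2023).

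All these rates have $d$ in the exponent. This is unavoidable over isotropic smoothness classes. It is avoidable for additive models and models with low-order interactions (Stone, 1985, 1994), and more generally under mixed smoothness (Lin, 2000; Neumann, 2000) or bounded Hardy--Krause variation (Benkeser and van der Laan, 2016; Fang, Guntuboyina and Sen, 2021). The estimators in these works are global fits or expansions in spline and wavelet bases. For spline estimators of this kind, van der Laan (2023) obtains pointwise asymptotic normality under higher-order variation conditions. Neighbor and tree methods have appeared unable to use such structure. Tan, Agarwal and Yu (2022) proved that honest trees suffer the curse of dimensionality on additive models, and we will see that the same is true of every estimator whose weights are based on Euclidean distances.

Random forests come with their own notion of a neighbor. An observation is a layered, or potential, nearest neighbor (LNN) of a point $x$ if the rectangle that it spans with $x$ contains no other observation. Lin and Jeon (2006) showed that a fully grown forest is a weighted average of the LNNs. They also showed that its mean squared error is at least of order $(\log n)^{-(d-1)}$ when the splits ignore the responses. Biau and Devroye (2010) proved consistency of the plain LNN average. Normal approximations centered at the mean of the estimator are due to Peng, Coleman and Mentch (2022) and Shi, Bhattacharjee, Balasubramanian and Polonik (2024). The last authors point out that the bias prevents inference on the regression function itself, and they leave its correction open. The bias is severe because a fraction of order $1/\log n$ of the LNNs lie at a distance of order one from $x$.

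In this paper we show that extrapolation over the subsampling scale removes this bias, and that what remains is an optimal estimator under mixed smoothness. We sum the responses of the LNNs in a subsample, average over all subsamples, and combine the scales $s,2s,4s,\dots$ with fixed coefficients. The resulting multi-scale layered nearest neighbors (MLNN) estimator involves no metric, basis, density estimate or optimization. It attains the exact pointwise minimax rate for every order $\beta$ of mixed smoothness, at interior and boundary points alike. The rate is dimension-free in the usual sense that $d$ enters only through constants and a power of $\log n$. As for TDNN, the design density is assumed to be as smooth as the regression function.

We then turn to inference. We prove a Berry--Esseen bound for the jackknife-studentized estimator, centered at the true regression function, with explicit dependence on $d$ and on the smoothness constants. This gives confidence intervals whose length exceeds the minimax rate by an arbitrarily slowly diverging factor. It also covers diverging dimensionality and, at almost every point, regression functions and densities that have only bounded Hardy--Krause variation. To our knowledge, no nearest neighbor rule was previously known to attain these rates, even for estimation.

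The main technical step is an expansion for the mean of the bagged LNN sum under an unknown, dependent design. It extends the classical expansions for the number of maxima of a uniform sample (Barndorff-Nielsen and Sobel, 1966; Bai, Devroye, Hwang and Tsai, 2005). A Taylor expansion at $x$ does not suffice, because the neighbors do not concentrate at $x$. We expand instead around every coordinate subspace through $x$, while holding the volume of the spanned rectangle fixed. The idea of combining subsampling scales is that of Demirkaya et al.\ (2024), and is a form of the generalized jackknife (Schucany, Gray and Owen, 1971). One factor of our weights also appears in the combination technique for sparse grids (Smolyak, 1963; Griebel, Schneider and Zenger, 1992). In those terms, our finding is that the LNNs form a random sparse grid that adapts itself to the design, with the subsampling scale as its level.

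Section \ref{sec:model} gives the model and the single-scale statistic. Section \ref{sec:mlnn} defines MLNN and establishes its accuracy and asymptotic distribution. Section \ref{sec:var} treats variance estimation, confidence intervals and tuning, and Section \ref{sec:disc} discusses limitations. The proofs are in the Supplementary Material that follows the references.

\section{Model setting}\label{sec:model}

We observe independent copies $Z_i=(X_i,Y_i)$, $1\le i\le n$, of a pair $(X,Y)$ with
\begin{equation}\label{eq:model}
Y=\mu(X)+\epsilon,\qquad \E(\epsilon\mid X)=0,
\end{equation}
where $X\in\mathbb{R}^d$ has an unknown density $f$. The target is $\mu(x)$ at a given point $x$. We use the responses of the observations in a fixed box
\[
Q=\prod_{j=1}^d[x_j-a_j^-,\,x_j+a_j^+],\qquad a_j^\pm\ge0,\quad a_j^-+a_j^+>0 .
\]
The box does not shrink with $n$. It only delimits the region in which regularity is assumed. The coordinate hyperplanes through $x$ cut $Q$ into $q\le 2^d$ boxes of positive volume, which we call its orthants.

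\subsection{Bagged layered nearest neighbors}

Let $[x,y]$ be the closed axis-parallel rectangle with opposite vertices $x$ and $y$. For a sample of size $s$, the sum of the responses of the LNNs in $Q$ is
\[
h_s(Z_1,\dots,Z_s)=\sum_{i=1}^sY_i\,\one\{X_i\in Q\}\prod_{l\ne i}\one\{X_l\notin[x,X_i]\}.
\]
Averaging over all subsamples gives the U-statistic
\begin{equation}\label{eq:A}
A_n(s)=\binom ns^{-1}\sum_{1\le i_1<\dots<i_s\le n}h_s(Z_{i_1},\dots,Z_{i_s}).
\end{equation}
We do not divide $h_s$ by the number of LNNs, since our bias expansion is a property of the sum. Define the rectangle rank of the $i$th observation by $R_i=\#\{l\le n: X_l\in[x,X_i]\}$.

\begin{lemma}\label{lem:rank}
For $1\le s\le n$,
\[
A_n(s)=\binom ns^{-1}\sum_{i:\,X_i\in Q}\binom{n-R_i}{s-1}Y_i .
\]
\end{lemma}

Indeed, $X_i$ is an LNN in a subsample exactly when the other $s-1$ members are among the $n-R_i$ points outside $[x,X_i]$. This is the formula of Steele (2009) for DNN, with the rectangle rank in place of the distance rank. The ranks $R_i$ are unchanged by strictly monotone transformations of the individual covariates. The conditions below therefore need to hold only after some such transformation, which need not be known.

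\section{Multi-scale layered nearest neighbors}\label{sec:mlnn}

\subsection{Multi-scale LNN}

An example shows what has to be corrected. Let $X$ be uniform on $Q=[0,1]^2$, let $x=0$, and let $\mu(y)=\mu(0)+y_1$. Then
\[
\E A_n(s)=s\int_Q\mu(y)(1-y_1y_2)^{s-1}dy=\mu(0)\sum_{k=1}^s\frac1k+\frac{s}{s+1}.
\]
Dividing by the expected number of LNNs leaves a bias of order $1/\log s$. However, the offending term $s/(s+1)$ is nearly constant in $s$. So the two-scale difference $\{A_n(2s)-A_n(s)\}/\log2$ has bias $O(1/s)$.

Theorem \ref{thm:bias} below shows that in general $\E A_n(s)$ is approximated by a combination of the functions $s^{-i}(\log s)^l$ with integers $i\ge0$ and $0\le l\le d-1$. The coefficient of $(\log s)^{d-1}$ is $q\mu(x)/(d-1)!$. To isolate it, fix an integer order $r\ge1$, put $M=rd-1$, and define $w_0,\dots,w_M$ by
\begin{equation}\label{eq:W}
W(z)=\sum_{j=0}^Mw_jz^j=\frac1q\Big(\frac{z-1}{\log2}\Big)^{d-1}\ \prod_{i=1}^{r-1}\Big(\frac{2^iz-1}{2^i-1}\Big)^d .
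\end{equation}
The MLNN estimator of order $r$ and scale $s$ is
\begin{equation}\label{eq:mlnn}
\hmu_n(s)=\sum_{j=0}^Mw_jA_n(2^js).
\end{equation}
By Lemma \ref{lem:rank}, it weights each response in $Q$ by an explicit function of $R_i$. For $r=1$ it is a normalized $(d-1)$th difference of $A_n$ over dyadic scales.

\subsection{Accuracy and asymptotic distribution of multi-scale LNN}

Write $\beta=m+\gamma$ with $m\ge0$ an integer and $0<\gamma\le1$, and let $[d]=\{1,\dots,d\}$. For a function $u$ on $Q$, let $\Delta_ju(y)$ be $u(y)$ minus the value obtained on replacing $y_j$ by $x_j$. Put $\Delta_J=\prod_{j\in J}\Delta_j$, with $\Delta_\emptyset$ the identity. We denote by $\|u\|_\beta$ the smallest constant such that
\begin{equation}\label{eq:norm}
|\Delta_JD^\alpha u(y)|\le\|u\|_\beta\prod_{j\in J}|y_j-x_j|^\gamma
\quad\text{for all }y\in Q,\ J\subset[d],\ \alpha\in\{0,\dots,m\}^d .
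\end{equation}
For $m\ge1$ these partial derivatives $D^\alpha u$ must exist and be continuous on $Q$. For $m=0$ the function need only be Borel measurable. This is the usual mixed H\"older norm, except that we take differences only toward $x$. Let $L\ge2$ and $0<\beta\le r$.

\begin{assumption}\label{c1}
Each $a_j^\pm$ is either zero or in $[1/L,1]$.
\end{assumption}

\begin{assumption}\label{c2}
We have $\|\mu\|_\beta\le L$, $\|f\|_\beta\le L$, and $f\ge1/L$ on $Q$.
\end{assumption}

\begin{assumption}\label{c3}
The sample is i.i.d.\ from \eqref{eq:model}, with $\E(\epsilon^2\mid X)\ge1/L$ and $\E(\epsilon^4\mid X)\le L^4$ on $\{X\in Q\}$.
\end{assumption}

Every $x\in[0,1]^d$ has a box inside the cube that satisfies Condition \ref{c1}, namely the one it spans with the farthest vertex. The norm in Condition \ref{c2} is finite for a function of any $k$ covariates that is H\"older of order $\beta k$ in the ordinary sense (Lemma \ref{lem:embed}). It stays finite under sums, products and exponentials (Lemma \ref{lem:comp}). Thus Condition \ref{c2} covers additive regression functions with $\beta$-H\"older components, interaction models, and dependent designs such as the correlated Gaussian. The estimator does not need to know which structure is present.

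Throughout, $C$ denotes a constant that depends only on $r$ and on a lower bound $\gamma_0\in(0,1]$ for $\gamma$, and
\[
K=(Ld)^{Cd},\qquad \ell_s=(\log s)^{d-1},\qquad \nu=s\ell_s/n .
\]
The values of $C$ and $K$ may change from line to line. We call an integer $s$ admissible if $s\ge3$, $2^Ms\le n/2$ and $\nu\le1$. We begin with the expansion at a single scale.

\begin{theorem}\label{thm:bias}
Assume that Conditions \ref{c1}--\ref{c3} hold. Then there are polynomials $P_0,\dots,P_m$ of degree at most $d-1$, not depending on $s$ or $n$, such that for $3\le s\le n$,
\[
\Big|\E A_n(s)-\sum_{i=0}^ms^{-i}P_i(\log s)\Big|\le Ks^{-\beta}\ell_s .
\]
The coefficient of $t^{d-1}$ in $P_0(t)$ is $q\mu(x)/(d-1)!$.
\end{theorem}

The expansion proceeds in powers of $s^{-1}$, whereas the leading bias of DNN has order $s^{-2/d}$. The other coefficients depend on $\mu$ and $f$, in general also through their values far from $x$, but they never have to be estimated.

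\begin{corollary}\label{cor:bias}
Under Conditions \ref{c1}--\ref{c3}, $|\E\hmu_n(s)-\mu(x)|\le Ks^{-\beta}\ell_s$ for every admissible $s$.
\end{corollary}

The next theorem shows that the variance $\sigma_n^2=\Var\hmu_n(s)$ exceeds the order $s/n$ of the DNN variance only by the factor $\ell_s$. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm:clt}
Assume that Conditions \ref{c1}--\ref{c3} hold and $s$ is admissible. Then $\nu/K\le\sigma_n^2\le K\nu$ and
\[
\sup_t\Big|\PP\Big(\frac{\hmu_n(s)-\E\hmu_n(s)}{\sigma_n}\le t\Big)-\Phi(t)\Big|\le K\nu^{1/3}.
\]
\end{theorem}

We now come to the optimality of MLNN. Define
\[
s_*=\big\lceil(n\ell_n)^{1/(2\beta+1)}\big\rceil,\qquad
\rho_n=n^{-\frac{\beta}{2\beta+1}}(\log n)^{\frac{(d-1)(\beta+1)}{2\beta+1}} .
\]

\begin{theorem}\label{thm:minimax}
(a) Assume that Conditions \ref{c1}--\ref{c3} hold and $s_*$ is admissible, as it is for fixed $d$ and large $n$. Then
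\[
\E\{\hmu_n(s_*)-\mu(x)\}^2\le K\rho_n^2 .
\]
(b) Let $X$ be uniform on $[0,1]^d\supset Q$, and let $\epsilon\sim N(0,1)$ be independent of $X$. Put
\[
\mathcal R_n=\inf_{\widetilde\mu}\sup_{\|\mu\|_\beta\le1}\E\{\widetilde\mu-\mu(x)\}^2,
\]
with the infimum over all estimators. For fixed $d$ and large $n$, $\mathcal R_n\ge c(\beta,d)\rho_n^2$. For all $n$ and $d$, $\mathcal R_n\ge c(\beta)\min\{1,(0.93^{d-1}n)^{-2\beta/(2\beta+1)}\}$. Both constants are positive.
\end{theorem}

Thus no estimator improves on the rate of MLNN, even by a logarithm and even if the design is known. The lower bound is a standard two-point argument. The substance of the theorem is that fixed rank weights attain it.

Under the fourth-order smoothness assumed by Demirkaya et al.\ (2024), Condition \ref{c2} holds on a small box with $\beta=4/d$. We then recover their rate $n^{-4/(8+d)}$ up to a logarithmic factor. If in addition $\mu$ is additive and the design is Gaussian, we may take $\beta=4$ and the exponent becomes $4/9$ in every dimension. The next result shows that no choice of Euclidean weights, and in particular no multi-scale version of DNN, can make this gain.

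\begin{theorem}\label{thm:euclid}
Let $X\sim N(0,I_d)$ and $\epsilon\sim N(0,1)$ be independent, and let $x=0$ and $Q=[-1,1]^d$. Let $\widetilde\mu=\sum_iV_iY_i$, where the real weights $V_i$ are arbitrary functions of the Euclidean distances $\|X_1\|,\dots,\|X_n\|$. Then there is a function $\mu$ of the first covariate alone, with $\|\mu\|_\beta\le1$, such that
\[
\E\{\widetilde\mu-\mu(0)\}^2\ge c(\beta,d)\,n^{-2\beta/(2\beta+d)},\qquad c(\beta,d)>0 .
\]
\end{theorem}

\section{Variance estimates and inference for multi-scale LNN estimator}\label{sec:var}

\subsection{Jackknife estimator}

Let $\hmu_{n-1}^{(i)}(s)$ be the estimator \eqref{eq:mlnn} computed without $Z_i$, and put
\[
\hsig^2=\hsig^2(s)=\frac{n-1}{n}\sum_{i=1}^n\{\hmu_{n-1}^{(i)}(s)-\hmu_n(s)\}^2,
\qquad I_n(s)=\big[\hmu_n(s)\pm\Phi^{-1}(1-\delta/2)\,\hsig\big],
\]
where $1-\delta$ is the nominal level. Deleting $Z_i$ lowers $R_l$ by one exactly when $X_i\in[x,X_l]$, so all the required ranks come from $O(dn^2)$ comparisons.

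\begin{theorem}\label{thm:jack}
Assume that Conditions \ref{c1}--\ref{c3} hold and $s$ is admissible. Then $\E(\hsig/\sigma_n-1)^2\le K\nu$ and
\begin{equation}\label{eq:BE}
\sup_t\Big|\PP\Big(\frac{\hmu_n(s)-\mu(x)}{\hsig}\le t\Big)-\Phi(t)\Big|
\le K\Big\{\Big(\frac{s\ell_s}{n}\Big)^{1/3}+\Big(\frac{n\ell_s}{s^{2\beta+1}}\Big)^{1/2}\Big\}.
\end{equation}
\end{theorem}

The analysis of $\hsig$ follows Efron and Stein (1981). Juergens (2025) likewise derives jackknife consistency from the dominance of the H\'ajek projection, and applies it to TDNN. Theorem \ref{thm:jack} has two immediate consequences.

First, fix $d$ and $L$ and take $s=\lceil b_ns_*\rceil$, where $b_n\to\infty$ and $b_n=n^{o(1)}$. The coverage of $I_n(s)$ tends to $1-\delta$ uniformly over all distributions satisfying Conditions \ref{c1}--\ref{c3}, and its expected length is $O(b_n^{1/2}\rho_n)$.

Second, let $d$ and $L$ vary with $n$ so that $d\log(Ld)=o(\log n)$. For $L$ polynomial in $d$, this allows $d=o(\log n/\log\log n)$. Then $K$, $2^M$ and $\ell_n$ are all $n^{o(1)}$. For a suitable $s=n^{1/(2\beta+1)+o(1)}$, the coverage again tends to $1-\delta$, and the expected length is $n^{-\beta/(2\beta+1)+o(1)}$. By Theorem \ref{thm:minimax}(b), no estimator retains this exponent unless $d=o(\log n)$.

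\subsection{Regression functions of bounded variation}

A right-continuous function $u$ on $[0,1]^d$ has bounded Hardy--Krause variation if and only if $u(y)=\lambda_u([0,y])$ for a finite signed measure $\lambda_u$ (Aistleitner and Dick, 2015). We take this representation as the definition. The class underlies the highly adaptive lasso and contains every finite sum of regression trees. Its members can have a dense set of discontinuities.

\begin{theorem}\label{thm:hk}
Fix $d$ and let $X\in[0,1]^d$. Assume that $\mu$ and $f$ have bounded Hardy--Krause variation, that $\inf_{[0,1]^d}f>0$, and that Condition \ref{c3} holds on the whole cube for some $L$. Take $r=1$, and let $Q$ be spanned by $x$ and a farthest vertex of the cube. There are constants $B$ and $B'$, depending only on $d$, such that with $s=\lceil n^{1/3}(\log n)^B\rceil$ and for almost every $x$,
\[
\PP\{\mu(x)\in I_n(s)\}\to1-\delta,\qquad \E|I_n(s)|=O\{n^{-1/3}(\log n)^{B'}\}.
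\]
\end{theorem}

The exponent $1/3$ is already the minimax exponent for Lipschitz functions of a single covariate.

\subsection{Data-driven subsampling scale}

Since MLNN has a single scale, the method of Lepski (1990) applies directly. Let $\mathcal S$ be the set of powers of two in $[n^{1/(2r+2)},\,n/(\log n)^{d+5}]$, and let $z_n=2(\log\log n)^{1/2}$. Define $\widehat s$ as the smallest $s\in\mathcal S$ such that
\[
|\hmu_n(s)-\hmu_n(t)|\le4z_n\{\hsig(s)+\hsig(t)\}\quad\text{for all }t\in\mathcal S\text{ with }t\ge s .
\]

\begin{corollary}\label{cor:adapt}
Fix $d$, $L$ and $\beta\in(0,r]$. With probability tending to one, uniformly under Conditions \ref{c1}--\ref{c3},
\[
|\hmu_n(\widehat s)-\mu(x)|\le K(\log\log n)^{\beta/(2\beta+1)}\rho_n .
\]
\end{corollary}

The rule uses neither $\beta$ nor $L$.

\section{Discussion}\label{sec:disc}

Extrapolation over subsampling scales improves the exponent of the Euclidean nearest neighbor rule but leaves the dimensionality in it. Applied to the neighbors of a random forest, the same device turns a logarithmic rate into the minimax rate for mixed smoothness, with confidence intervals for the regression function itself.

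The results have three limitations. The design density must be as smooth as the regression function, which least squares methods do not require for their integrated risk bounds. The constant $K$ and the range $2^M$ of scales grow quickly with $d$; we have not optimized them and make no claim about performance at moderate sample sizes. Finally, $A_n(s)$ gives every LNN of a subsample the same vote. A forest with a particular splitting rule weights the LNNs unequally, and our theorems do not cover it. It would be interesting to know which splitting rules admit an expansion like that of Theorem \ref{thm:bias}.

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{center}
{\bf\Large Supplementary Material}
\end{center}

\noindent Section \ref{sec:proofs} proves the main results, using the lemmas of Section \ref{sec:lemmas}. Both sections use the following reduction.

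Let $p(y)=\PP(X\in[x,y])$. Integrals over $Q$ are sums over its $q\le2^d$ orthants. We parametrize an orthant by $[0,1]^d$ through $y_j\mapsto x_j\pm a_j^\pm y_j$, and keep the names $\mu$, $f$, $p$ for the composed functions. Then $x$ becomes $0$. The norms \eqref{eq:norm} do not increase, because the sides have length at most one. Let $a\in[L^{-d},1]$ be the volume of the orthant and put $S=as$. On the orthant the law of $X$ is $af(y)\,dy$, and
\begin{equation}\label{eq:p}
p(y)=a\,v(y)g(y),\qquad v(y)=\prod_jy_j,\qquad g(y)=\int_{[0,1]^d}f(t_1y_1,\dots,t_dy_d)\,dt .
\end{equation}
We have $1/L\le g\le L$ and $\|v\|_\beta\le1$. Taking derivatives and differences under the integral gives $\|g\|_\beta\le L$. Factors such as $2^M$, $(rd)!$, $1/a$, $\sum_j|w_j|$ and $\ell_{2^Ms}/\ell_s$ are bounded by $K$.

\section{Proofs of main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:bias}}

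The contribution of one orthant to $\E A_n(s)=\E h_s$ is
\begin{equation}\label{eq:orth}
S\int_{[0,1]^d}\mu f\,(1-p)^{s-1}dy .
\end{equation}
It suffices to prove the expansion for \eqref{eq:orth}, with leading coefficient $\mu(0)/(d-1)!$.

\medskip\noindent\emph{Step 1: an exponential form.}
Let $\pi_1(p)=\sum_{k=0}^mp^k$ and $\pi_2(p)=\sum_{k=0}^mp^k/(k+1)$. Then
\[
(1-p)^{s-1}-\pi_1(p)(1-p)^s=p^{m+1}(1-p)^{s-1}.
\]
Also $p\pi_2(p)$ is the Taylor polynomial of degree $m+1$ of $-\log(1-p)$. Hence on $[0,1]$ we have $0\le e^{-p\pi_2(p)}-(1-p)\le Cp^{m+2}$ and $e^{-p\pi_2(p)}\le e^{-p}$. It follows that $0\le e^{-sp\pi_2(p)}-(1-p)^s\le Csp^{m+2}e^{-(s-1)p}$, and so
\[
|(1-p)^{s-1}-\pi_1(p)e^{-sp\pi_2(p)}|\le Cp^{m+1}e^{-sp/4}.
\]
By \eqref{eq:p} and Lemma \ref{lem:int}(i) with $\eta=m+2$, the quantity \eqref{eq:orth} differs by at most $Ks^{-m-1}\ell_s\le Ks^{-\beta}\ell_s$ from
\begin{equation}\label{eq:F}
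S\int_{[0,1]^d}F(y;Sv(y))\,dy,\qquad
F(\cdot\,;\tau)=\mu f\,\pi_1(avg)\exp\{-\tau g\,\pi_2(avg)\}.
\end{equation}

\medskip\noindent\emph{Step 2: mixed smoothness for fixed $\tau$.}
We have $F(\cdot\,;\tau)=\Psi_\tau(\mu,f,g,v)$, where
\[
\Psi_\tau(z)=z_1z_2\pi_1(az_3z_4)\exp\{-\tau z_3\pi_2(az_3z_4)\},\qquad
z\in\Omega=[-L,L]^2\times[1/L,L]\times[0,1].
\]
On $\Omega$, the polynomials $z_1z_2\pi_1(az_3z_4)$ and $z_3\pi_2(az_3z_4)$ and all their derivatives are bounded by $L^C$. The second polynomial is at least $1/L$ there. With $N=rd$, every derivative of $\Psi_\tau$ of order at most $N$ is therefore bounded by
\[
(N+2)^NL^{C(N+1)}(1+\tau)^Ne^{-\tau/L}\le Ke^{-\tau/(2L)}.
\]
Lemma \ref{lem:comp} now gives
\begin{equation}\label{eq:Fnorm}
\|F(\cdot\,;\tau)\|_\beta\le Ke^{-\tau/(2L)}\qquad\text{for all }\tau\ge0 .
\end{equation}

\medskip\noindent\emph{Step 3: expansion around the coordinate subspaces.}
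Let $T_j$ map a function to its Taylor polynomial of degree $m$ in $y_j$ at $y_j=0$. By the integral form of the remainder, $(I-T_j)u(y)$ equals $y_j^m/m!$ times an average of $\Delta_j\partial_j^mu$ over points obtained by replacing $y_j$ with $ty_j$, $0\le t\le1$. For $m=0$ it is simply $\Delta_ju(y)$. Apply the identity
\[
I=\sum_{J\subset[d]}\ \prod_{j\in J}T_j\prod_{j\notin J}(I-T_j)
\]
to $F(\cdot\,;\tau)$ with $\tau$ fixed. For a given $J$, write $y'=(y_j)_{j\notin J}$ and $v'=\prod_{j\notin J}y_j$, with $v'=1$ when $J=[d]$. By \eqref{eq:Fnorm},
\begin{equation}\label{eq:G}
F(y;\tau)=\sum_{J\subset[d]}\ \sum_{\alpha\in\{0,\dots,m\}^J}y_J^\alpha\,G_{J,\alpha}(y';\tau),
\qquad|G_{J,\alpha}(y';\tau)|\le K(v')^\beta e^{-\tau/(2L)} .
\end{equation}
In particular, $G_{[d],0}(\tau)=F(0;\tau)=\mu(0)f(0)e^{-\tau f(0)}$. Since \eqref{eq:G} holds for all $y$ and $\tau$, we may insert it in \eqref{eq:F} with $\tau=Sv(y)$. There are $(m+2)^d\le K$ terms. The term with $J=\emptyset$ contributes at most $Ks^{-\beta}\ell_s$, by Lemma \ref{lem:int}(i) with $\eta=\beta+1$.

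\medskip\noindent\emph{Step 4: integrating out $y_J$.}
Fix $J$ with $k=|J|\ge1$, and fix $\alpha$. The substitution $y_j=e^{-t_j}$ shows that the image of the measure $y_J^\alpha\,dy_J$ under $u=\prod_{j\in J}y_j$ has density
\[
\omega(u)=\frac{\{\log(1/u)\}^{k-1}}{(k-1)!}\,\E\,u^{\langle\alpha,\theta\rangle}
\]
on $(0,1)$, where $\theta$ is uniform on the probability simplex in $\mathbb{R}^J$. We use this formula to define $\omega$ on all of $(0,\infty)$. Then
\begin{equation}\label{eq:omega}
|\omega(u)|\le u^m(\log u)^{k-1}\qquad\text{for }u\ge1 .
\end{equation}
For $t>0$, $\omega(e^{-t})$ is the convolution of the functions $e^{-\alpha_jt}$, $j\in J$, and has Laplace transform $\prod_{j\in J}(z+\alpha_j)^{-1}$. By partial fractions, $\omega$ is a linear combination of the functions
\begin{equation}\label{eq:mono}
u^i(\log u)^l,\qquad 0\le i\le m,\quad0\le l<\#\{j\in J:\alpha_j=i\}.
\end{equation}
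By analyticity this representation holds on all of $(0,\infty)$.

The $(J,\alpha)$ term of \eqref{eq:F} is
\[
S\int\!\!\int_0^1\omega(u)G_{J,\alpha}(y';Sv'u)\,du\,dy'=\mathcal M-\mathcal T,
\]
where $\mathcal M$ and $\mathcal T$ denote the same integral with $u$ ranging over $(0,\infty)$ and $(1,\infty)$, respectively. The integral over $y'\in[0,1]^{d-k}$ is absent when $J=[d]$.

\medskip\noindent\emph{Step 5: $\mathcal T$ is a remainder.}
Put $z=Sv'/(2L)$. By \eqref{eq:G}, \eqref{eq:omega} and Lemma \ref{lem:int}(ii) with $\eta=\gamma/2$,
\[
S\int_1^\infty|\omega(u)G_{J,\alpha}(y';Sv'u)|\,du
\le KS(v')^\beta z^{-m-1-\gamma/2}e^{-z/2}
\le KS^{1-\beta}z^{\gamma/2-1}e^{-z/2}.
\]
If $J=[d]$, then $z=S/(2L)$ and the right side is at most $KS^{-\beta}$. Otherwise we integrate over $y'$ using Lemma \ref{lem:int}(i) with $\eta=\gamma/2$. In both cases $|\mathcal T|\le Ks^{-\beta}\ell_s$.

\medskip\noindent\emph{Step 6: $\mathcal M$ has exactly the stated form.}
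Substituting $\tau=Sv'u$ gives
\[
\mathcal M=\int\frac1{v'}\int_0^\infty\omega\Big(\frac{\tau}{s\,av'}\Big)G_{J,\alpha}(y';\tau)\,d\tau\,dy' .
\]
Here $s$ appears only in the argument of $\omega$. Insert the representation \eqref{eq:mono} and expand the powers of $\log\{\tau/(av')\}-\log s$. This writes $\mathcal M$ as a linear combination of the functions $s^{-i}(\log s)^l$, with $(i,l)$ as in \eqref{eq:mono}. The coefficients are integrals that do not depend on $s$. They converge absolutely by \eqref{eq:G}, because $\beta-1-i\ge\gamma-1>-1$.

By \eqref{eq:mono}, the pair $(i,l)=(0,d-1)$ occurs only for $J=[d]$ and $\alpha=0$. In that case $\omega(u)=\{\log(1/u)\}^{d-1}/(d-1)!$, and the coefficient of $(\log s)^{d-1}$ is
\[
\frac1{(d-1)!}\int_0^\infty\mu(0)f(0)e^{-\tau f(0)}d\tau=\frac{\mu(0)}{(d-1)!}.
\]
Summing over $(J,\alpha)$ and over the $q$ orthants completes the proof of Theorem \ref{thm:bias}.

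\subsection{Proof of Corollary \ref{cor:bias}}

Let $\mathcal D$ be the operator $(\mathcal D\phi)(s)=\phi(2s)$. Then $\E\hmu_n(s)$ is $W(\mathcal D)$ applied to $s\mapsto\E A_n(s)$. For a polynomial $P$,
\[
(2^i\mathcal D-1)\{s^{-i}P(\log s)\}=s^{-i}\{P(\log s+\log2)-P(\log s)\}.
\]
Hence $(2^i\mathcal D-1)^d$ annihilates $s^{-i}P_i(\log s)$. This factor is present in \eqref{eq:W} for $1\le i\le m$, since $m\le r-1$. The operator $\{(\mathcal D-1)/\log2\}^{d-1}$ maps $P_0(\log s)$ to the constant $q\mu(x)$, and each factor $(2^i\mathcal D-1)/(2^i-1)$ fixes constants. The remainders contribute at most $K\sum_j|w_j|(2^js)^{-\beta}\ell_{2^js}\le Ks^{-\beta}\ell_s$.

\subsection{Proof of Theorem \ref{thm:clt}}

Put $s_j=2^js$. With $\psi_s$ as in Lemma \ref{lem:proj}, let $\xi=\sum_jw_j(\psi_{s_j}-\E\psi_{s_j})$ and $\xi_i=\xi(Z_i)$. Applying Lemmas \ref{lem:proj} and \ref{lem:hoeff} at each scale gives
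\begin{equation}\label{eq:lin}
\hmu_n(s)-\E\hmu_n(s)=\frac1n\sum_{i=1}^n\xi_i+\Gamma,\qquad\E\Gamma^2\le K\nu^2,
\end{equation}
where $\Gamma$ is uncorrelated with the sum. Lemma \ref{lem:proj} also gives $\E\xi^2\le Ks\ell_s$ and $\E\xi^4\le Ks^3\ell_s$.

We next check that the signed weights do not cancel the variance. Let
\[
\kappa(t)=\sum_jw_js_j(1-t)^{s_j-1}.
\]
Then $\xi$ equals $Y\one\{X\in Q\}\kappa(p(X))$ plus a function of $X$. So
\[
\E\xi^2\ge\E\Var(\xi\mid X)\ge L^{-1}\E\big[\one\{X\in Q\}\kappa(p(X))^2\big].
\]
By \eqref{eq:W}, $\kappa(0)=sW(2)\ge2^{-d}s$. Also $|\kappa'|\le Ks^2$ on $[0,1]$. Hence $\kappa\ge2^{-d-1}s$ on $[0,t_0]$, where $t_0=1/(Ks)$. On any orthant, $v\le t_0/L$ implies $p\le t_0$. Under Lebesgue measure, $v$ has the nonincreasing density $\{\log(1/u)\}^{d-1}/(d-1)!$. The set $\{v\le t_0/L\}$ therefore has probability at least
\[
\frac aL\cdot\frac{t_0}{L}\cdot\frac{\{\log(L/t_0)\}^{d-1}}{(d-1)!}\ge\frac{\ell_s}{Ks}.
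\]
Thus $\E\xi^2\ge s\ell_s/K$. Writing $\bar\sigma^2=\E\xi^2/n$, we have shown that
\begin{equation}\label{eq:mom}
\nu/K\le\bar\sigma^2\le K\nu,\qquad0\le\sigma_n-\bar\sigma\le(\E\Gamma^2)^{1/2}\le K\nu,\qquad
\frac{\E\xi^4}{n(\E\xi^2)^2}\le K\nu .
\end{equation}
Since $\nu\le1$, the bounds on $\sigma_n^2$ follow.

Let $G=\sum_i\xi_i/(n\bar\sigma)$. The Berry--Esseen theorem, together with $\E|\xi|^3\le(\E\xi^2\,\E\xi^4)^{1/2}$ and \eqref{eq:mom}, gives $\sup_t|\PP(G\le t)-\Phi(t)|\le K\nu^{1/2}$. We claim that for any constant $b$ and any random variable $U$ with $\E(U-1)^2\le K\nu$,
\begin{equation}\label{eq:pert}
\sup_t\Big|\PP\Big(\frac{G+\Gamma/\bar\sigma+b}{U}\le t\Big)-\Phi(t)\Big|\le K\nu^{1/3}+|b| .
\end{equation}
We may assume that $\varepsilon=\nu^{1/3}\le1/2$. By Chebyshev's inequality, $|\Gamma|/\bar\sigma\le\varepsilon$ and $|U-1|\le\varepsilon$ outside an event of probability $K\nu/\varepsilon^2=K\varepsilon$. Up to this error, the probability in \eqref{eq:pert} lies between the two numbers $\PP\{G\le t\pm(\varepsilon|t|+\varepsilon+|b|)\}$. The claim follows because $|\Phi(t\pm\varepsilon|t|)-\Phi(t)|\le\varepsilon$ and $\Phi$ is 1-Lipschitz. Taking $b=0$ and $U=\sigma_n/\bar\sigma$ completes the proof of Theorem \ref{thm:clt}.

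\subsection{Proof of Theorem \ref{thm:minimax}}

By Corollary \ref{cor:bias} and Theorem \ref{thm:clt}, the mean squared error is at most $K(s^{-2\beta}\ell_n^2+s\ell_n/n)$. At $s=s_*$ this is at most $K\rho_n^2$, which proves (a).

For (b) we compare $\mu=0$ with one alternative $\mu_1$. The Kullback--Leibler divergence between the two sample laws is $D=(n/2)\int\mu_1^2$. By Theorem 2.2(iii) of Tsybakov (2009), every test errs with probability at least $e^{-D}/4$ under one of the two laws. Hence
\begin{equation}\label{eq:lecam}
\mathcal R_n\ge e^{-D}\mu_1(x)^2/16\qquad\text{whenever }\|\mu_1\|_\beta\le1 .
\end{equation}

Fix a smooth $\phi:\mathbb{R}\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Let $\phi_l(t)=2^{-\beta l}\phi(2^lt)$ for $l\ge0$. For $0\le i\le m$ we have $\sum_l|\phi_l^{(i)}|\le C$, since $i<\beta$. The derivative $\phi_l^{(i+1)}$ vanishes outside $\{2^{-l-1}<|t|<2^{-l}\}$ and is bounded by $C2^{(1-\gamma)l}$. These sets are disjoint, so $\sum_l|\phi_l^{(i+1)}(t)|\le C|t|^{\gamma-1}$. Integration gives
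\[
\sum_l|\phi_l^{(i)}(t)-\phi_l^{(i)}(t')|\le C|t-t'|^\gamma .
\]
For $l\in\{0,1,\dots\}^d$ write $|l|=\sum_jl_j$, and set
\[
\mu_1(y)=c\sum_{|l|=k}\ \prod_{j=1}^d\phi_{l_j}(y_j-x_j).
\]
To bound $\Delta_JD^\alpha\mu_1$, take absolute values term by term and extend the sum to all $l$. The sum then factorizes over $j$, and the preceding bounds give $\|\mu_1\|_\beta\le1$ for $c=C^{-d}$.

If $|l|=|l'|=k$, the supports of the two corresponding products intersect in a set of volume at most $2^{d-k-\|l-l'\|_1/2}$. Summing over $l'$ and then over $l$, we find that for fixed $d$,
\[
\int\mu_1^2=O\big(k^{d-1}2^{-(2\beta+1)k}\big),\qquad\mu_1(x)=c\,2^{-\beta k}\binom{k+d-1}{d-1}.
\]
With $k=\lceil\log_2s_*\rceil$, the divergence $D$ is bounded and $\mu_1(x)$ has exact order $\rho_n$. So \eqref{eq:lecam} gives the first lower bound.

For the second, let $h=\min\{1,(0.93^{d-1}n)^{-1/(2\beta+1)}\}$ and
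\[
\mu_1(y)=c\,h^\beta\phi\Big(\frac{y_1-x_1}{h}\Big)\prod_{j=2}^d\cos(y_j-x_j).
\]
The norm \eqref{eq:norm} of a product of functions of distinct coordinates is the product of their univariate norms, and each cosine has norm at most one. So $\|\mu_1\|_\beta\le1$ for some $c=c(\beta)\le1$. Since $\int_0^1\cos^2(t-x_j)\,dt\le(1+\sin1)/2<0.93$, we have $D\le nh^{2\beta+1}0.93^{d-1}\le1$. Applying \eqref{eq:lecam} completes the proof of Theorem \ref{thm:minimax}.

\subsection{Proof of Theorem \ref{thm:euclid}}

Let $G\sim N(0,I_d)$ and $\phi(t)=\E\cos(t\|G\|)$. All derivatives of $\phi$ are bounded. Hence, with $h=n^{-1/(2\beta+d)}$, the function $\mu_1(y)=ch^\beta\phi(y_1/h)$ satisfies $\|\mu_1\|_\beta\le1$ for a small $c=c(\beta,d)$. If $U$ is uniform on the unit sphere and independent of $G$, then $U_1\|G\|\sim N(0,1)$. Therefore
\[
\bar\mu(t):=\E\{\mu_1(X)\mid\|X\|=t\}=ch^\beta e^{-t^2/(2h^2)},
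\]
and $n\E\bar\mu(\|X\|)^2=nc^2h^{2\beta}(1+2/h^2)^{-d/2}\le c^2$.

Let $e_0$ and $e_1$ be the root mean squared errors of $\widetilde\mu$ under $\mu=0$ and $\mu=\mu_1$. We may assume that both are finite. We have $e_0^2=\E\sum_iV_i^2$. Under $\mu_1$, conditioning on the distances and applying the Cauchy--Schwarz inequality give
\[
|\E\widetilde\mu|=\Big|\E\sum_iV_i\,\bar\mu(\|X_i\|)\Big|\le ce_0 .
\]
Thus $ch^\beta=\mu_1(0)\le e_1+ce_0$, and $\max(e_0,e_1)\ge ch^\beta/(1+c)$. This completes the proof of Theorem \ref{thm:euclid}.

\subsection{Proof of Theorem \ref{thm:jack}}

The decomposition \eqref{eq:lin} also holds for the sample without $Z_i$, with the same function $\xi$ and a remainder $\Gamma^{(i)}$. With $\bar\xi=n^{-1}\sum_i\xi_i$, this gives
\[
\hmu_{n-1}^{(i)}(s)-\hmu_n(s)=\frac{\bar\xi-\xi_i}{n-1}+\Gamma^{(i)}-\Gamma .
\]
Let $\widetilde\sigma^2=\sum_i(\xi_i-\bar\xi)^2/\{n(n-1)\}$. The triangle inequality in $\mathbb{R}^n$ and Lemmas \ref{lem:proj} and \ref{lem:hoeff} yield
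\[
\E(\hsig-\widetilde\sigma)^2\le\E\sum_i(\Gamma^{(i)}-\Gamma)^2\le K\nu^2 .
\]
The sample variance $n\widetilde\sigma^2$ has mean $\E\xi^2$ and variance at most $\E\xi^4/n$. So by \eqref{eq:mom},
\[
\E(\widetilde\sigma/\bar\sigma-1)^2\le\E(\widetilde\sigma^2/\bar\sigma^2-1)^2\le K\nu .
\]
Combining the last two displays with \eqref{eq:mom} gives $\E(\hsig/\bar\sigma-1)^2\le K\nu$ and $\E(\hsig/\sigma_n-1)^2\le K\nu$.

Now apply \eqref{eq:pert} with $U=\hsig/\bar\sigma$ and $b=\{\E\hmu_n(s)-\mu(x)\}/\bar\sigma$. By Corollary \ref{cor:bias},
\[
|b|\le Ks^{-\beta}\ell_s\nu^{-1/2}=K(n\ell_s/s^{2\beta+1})^{1/2}.
\]
The event $\hsig=0$ lies in the exceptional event of \eqref{eq:pert}, so the ratio may be defined arbitrarily there. This completes the proof of Theorem \ref{thm:jack}.

\subsection{Proof of Theorem \ref{thm:hk}}

We show that at almost every $x$, Condition \ref{c2} holds with $\beta$ close to one and a polylogarithmic $L$. We work in the original coordinates. Let $\Lambda=|\lambda_\mu|+|\lambda_f|$ and define
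\[
H(x)=\sum_{J\subset[d]}\ \sum_{l\in\{0,1,\dots\}^J}\frac{2^{|l|}}{(1+|l|)^{d+1}}\,
\Lambda\{z:|z_j-x_j|\le2^{-l_j}\text{ for all }j\in J\}.
\]
By Fubini's theorem, the integral of the last factor over $x\in[0,1]^d$ is at most $2^{d-|l|}\Lambda([0,1]^d)$. Since $\sum_l(1+|l|)^{-d-1}<\infty$, the function $H$ is integrable. Hence $H(x)<\infty$ for almost every $x$. Fix such a point.

Let $u$ be $\mu$ or $f$. The representation $u(y)=\lambda_u([0,y])$ gives
\[
|\Delta_Ju(y)|\le\Lambda\{z:|z_j-x_j|\le|y_j-x_j|\text{ for all }j\in J\}.
\]
The difference vanishes if $y_j=x_j$ for some $j\in J$. Otherwise choose $l$ with $2^{-l_j-1}<|y_j-x_j|\le2^{-l_j}$ for $j\in J$. For $n\ge8$ and $\beta=1-1/\log n\ge1/2$,
\[
\frac{|\Delta_Ju(y)|}{\prod_{j\in J}|y_j-x_j|^\beta}\le2^dH(x)(1+|l|)^{d+1}2^{-|l|/\log n}\le c_dH(x)(\log n)^{d+1}.
\]
So Conditions \ref{c1}--\ref{c3} hold with this $\beta$ and with $L=O\{(\log n)^{d+1}\}$.

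With $r=1$ and $\gamma_0=1/2$, the constant $C$ is absolute. Hence $K=O\{(\log n)^{Cd(d+1)}\}$. The scale $s$ is admissible for large $n$, and $s^{2\beta+1}\ge e^{-2}s^3$ because $s\le n$. Thus
\[
n\ell_s/s^{2\beta+1}\le e^2(\log n)^{d-1-3B}.
\]
Also $\nu$ is $n^{-2/3}$ up to a power of $\log n$. The right side of \eqref{eq:BE} therefore tends to zero once $3B>2Cd(d+1)+d-1$. Finally, $\E\hsig\le K\nu^{1/2}$ by Theorems \ref{thm:clt} and \ref{thm:jack}, which gives the bound on the length. This completes the proof of Theorem \ref{thm:hk}.

\subsection{Proof of Corollary \ref{cor:adapt}}

For large $n$, the $O(\log n)$ scales in $\mathcal S$ are admissible and satisfy $\nu^{1/3}\le(\log n)^{-2}$. Also $1-\Phi(z_n)\le(\log n)^{-2}$. By Theorems \ref{thm:clt} and \ref{thm:jack} and a union bound, with probability at least $1-K/\log n$ every $s\in\mathcal S$ satisfies
\[
|\hmu_n(s)-\E\hmu_n(s)|\le z_n\sigma_n(s),\qquad\sigma_n(s)/2\le\hsig(s)\le2\sigma_n(s).
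\]
We work on this event.

Let $s_0$ be the smallest power of two above $(K_0n\ell_n/z_n^2)^{1/(2\beta+1)}$, where $K_0$ is a sufficiently large constant of the form $K$. Then $s_0\in\mathcal S$ for large $n$. By Corollary \ref{cor:bias} and Theorem \ref{thm:clt}, the bias is at most $z_n\sigma_n(s)$ for all $s\ge s_0$ in $\mathcal S$. For these scales $|\hmu_n(s)-\mu(x)|\le4z_n\hsig(s)$, and so $\widehat s\le s_0$. Since $\nu$ increases with $s$,
\[
|\hmu_n(\widehat s)-\mu(x)|\le4z_n\{\hsig(\widehat s)+2\hsig(s_0)\}\le Kz_n(s_0\ell_n/n)^{1/2}\le Kz_n^{2\beta/(2\beta+1)}\rho_n .
\]
This completes the proof of Corollary \ref{cor:adapt}.

\section{Some key lemmas and their proofs}\label{sec:lemmas}

\subsection{Lemma \ref{lem:int} and its proof}

\begin{lemma}\label{lem:int}
Let $1\le k\le d$ and $s\ge3$.

(i) If $\gamma_0/2\le\eta\le r+1$ and $s/(6L^{d+1})\le\lambda\le s$, then with $v=y_1\cdots y_k$,
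\[
\int_{[0,1]^k}(\lambda v)^{\eta-1}e^{-\lambda v}dy\le K\ell_s/s .
\]

(ii) If $\gamma_0/8\le\eta\le1$, $0\le i\le r$ and $z>0$, then
\[
\int_1^\infty u^i(\log u)^{k-1}e^{-zu}du\le Kz^{-i-1-\eta}e^{-z/2}.
\]
\end{lemma}

\noindent\emph{Proof.} (i) The density of $v$ is $\{\log(1/u)\}^{k-1}/(k-1)!$. Substitute $t=\lambda u$ and use $\log(\lambda/t)\le(\log s)(1+|\log t|)$. The integral is then at most
\[
\frac{\ell_s}{\lambda}\int_0^\infty t^{\eta-1}e^{-t}(1+|\log t|)^ddt
\le\frac{\ell_s}{\lambda}\Big\{\frac{e^\eta d!}{\eta^{d+1}}+(d+r)!\Big\},
\]
where the two terms bound the parts $t<1$ and $t>1$.

(ii) For $u\ge1$ we have $(\log u)^{k-1}\le(d/\eta)^du^\eta$ and $e^{-zu}\le e^{-z/2}e^{-zu/2}$. Insert these bounds and extend the integral to $(0,\infty)$. \qed

\subsection{Lemma \ref{lem:comp} and its proof}

\begin{lemma}\label{lem:comp}
Let $u=(u_1,\dots,u_4)$ map $[0,1]^d$ into a convex set $\Omega$, with $\|u_i\|_\beta\le L$ at $x=0$. Let $\Psi$ be smooth near $\Omega$, with all derivatives of orders $0,\dots,N=rd$ bounded by $H$ on $\Omega$. Then $\|\Psi\circ u\|_\beta\le\{(N+4)L\}^NH$.
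\end{lemma}

\noindent\emph{Proof.} By a term we mean a derivative of $\Psi$ evaluated at $u$, multiplied by factors of the form $D^{\alpha'}u_i$. Differentiating a term with at most $N$ factors produces at most $N+4$ terms, each with at most one more factor. So for $\alpha\in\{0,\dots,m\}^d$, the derivative $D^\alpha(\Psi\circ u)$ is a sum of at most $(N+4)^{|\alpha|}$ terms. Each has at most $|\alpha|$ factors, all with $\alpha'\le\alpha$.

Fix $y$ and $J$. For a function $z$ on the cube, define $\widetilde z(t)$, $t\in[0,1]^J$, to be affine in each $t_j$ and to agree at every vertex $t$ with $z((t_jy_j)_{j\in J},(y_j)_{j\notin J})$. For $I\subset J$, the mixed derivative $\partial_{t_I}\widetilde z$ is a convex combination of values of $\Delta_Iz$ at points whose $I$-coordinates are those of $y$. For $z=D^{\alpha'}u_i$ it is therefore bounded by $L\prod_{j\in I}y_j^\gamma$. By convexity, $\widetilde u(t)\in\Omega$.

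In a given term, replace $u$ and every factor by these interpolants. This gives a smooth function $G(t)$ that agrees with the term at the vertices. So $\Delta_J$ of the term at $y$ equals $\int_{[0,1]^J}\partial_{t_J}G(t)\,dt$. The integrand is a sum of at most $(N+4)^{|J|}$ products. Each consists of a derivative of $\Psi$ and at most $|\alpha|+|J|\le N$ factors $\partial_{t_I}\widetilde z$, whose sets $I$ are disjoint with union $J$. Each product is thus at most $HL^N\prod_{j\in J}y_j^\gamma$, and the lemma follows. \qed

\subsection{Lemma \ref{lem:proj} and its proof}

\begin{lemma}\label{lem:proj}
Assume that Conditions \ref{c1}--\ref{c3} hold and $s\ge3$. Then $\E h_s^2\le K\ell_s^2$. Moreover, $s\E(h_s\mid Z_1)$ differs by a constant from $\psi_s(Z_1)$, where
\begin{align*}
\psi_s(X,Y)&=sY\one\{X\in Q\}(1-p(X))^{s-1}-\chi_s(X),\\
\chi_s(y)&=s(s-1)\int_Q\mu(u)\one\{y\in[x,u]\}(1-p(u))^{s-2}f(u)\,du .
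\end{align*}
For $k=2$ and $k=4$, $\E\psi_s^k\le Ks^{k-1}\ell_s$.
\end{lemma}

\noindent\emph{Proof.} By \eqref{eq:p} and Lemma \ref{lem:int}(i) with $\eta=1$,
\begin{equation}\label{eq:es}
e_s:=\E\big[\one\{X\in Q\}e^{-sp(X)/6}\big]\le K\ell_s/s .
\end{equation}
Let $N_s$ be the number of LNNs in $Q$ in a sample of size $s$. The Cauchy--Schwarz inequality and the bound $\E(Y^2\mid X)\le2L^2$ on $Q$ give $\E h_s^2\le2L^2\E N_s^2$. Given $X_1$ and $X_2$, both are LNNs with probability at most
\[
[1-\max\{p(X_1),p(X_2)\}]^{s-2}\le e^{-sp(X_1)/6}e^{-sp(X_2)/6}.
\]
Hence $\E N_s^2\le se_s+s^2e_s^2\le K\ell_s^2$.

To obtain $\psi_s$, condition each summand of $h_s$ on $Z_1$. The first summand gives the first term of $\psi_s$. In each of the other $s-1$ summands, write $\one\{X_1\notin[x,X_i]\}=1-\one\{X_1\in[x,X_i]\}$. These summands together give a constant minus $\chi_s(X_1)$.

By \eqref{eq:es}, the $k$th moment of the first term of $\psi_s$ is at most $Ks^ke_s\le Ks^{k-1}\ell_s$. The function $\chi_s$ vanishes outside $Q$. For $y$ in the interior of an orthant, only points $u$ of the same orthant with $u_j\ge y_j$ for all $j$ contribute to $\chi_s(y)$. Put $\lambda=S/(3L)$, so that $(1-p(u))^{s-2}\le e^{-\lambda v(u)}$. Substitute $u_j=y_je^{t_j}$, extend the integral to all $t_j\ge0$, and set $z=\exp(\sum_jt_j)$. With $v=v(y)$, Lemma \ref{lem:int}(ii) with $\eta=1/8$ gives
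\[
|\chi_s(y)|\le Ks^2v\int_1^\infty(\log z)^{d-1}e^{-\lambda vz}dz\le Ks(\lambda v)^{-1/8}e^{-\lambda v/2}.
\]
Lemma \ref{lem:int}(i) with $\eta=1-k/8$ then gives $\E\chi_s(X)^k\le Ks^{k-1}\ell_s$. \qed

\subsection{Lemma \ref{lem:hoeff} and its proof}

The following consequence of the Hoeffding decomposition is classical (Hoeffding, 1948; Efron and Stein, 1981).

\begin{lemma}\label{lem:hoeff}
Let $U$ be a U-statistic of $n$ i.i.d.\ observations, with a symmetric square integrable kernel $h$ of order $s$, where $3\le s\le n/2$. Let $\Gamma$ be $U-\E U$ minus its H\'ajek projection, and let $\Gamma^{(i)}$ be the same quantity computed without the $i$th observation. Then
\[
\E\Gamma^2\le(s/n)^2\Var h,\qquad\E\sum_{i=1}^n(\Gamma^{(i)}-\Gamma)^2\le3(s/n)^2\Var h .
\]
\end{lemma}

\noindent\emph{Proof.} Let $\zeta_k$ be the variance of the $k$th canonical component of $h$. Orthogonality of the components gives
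\[
\Var h=\sum_{k=1}^s\binom sk\zeta_k,\qquad\E\Gamma^2=\sum_{k=2}^s\binom sk^2\binom nk^{-1}\zeta_k .
\]
The first bound follows from $\binom sk/\binom nk\le(s/n)^k$. Since $\Gamma$ is the average of the $\Gamma^{(i)}$, the second expectation equals
\[
n\{\E(\Gamma^{(1)})^2-\E\Gamma^2\}=\sum_{k=2}^sk\binom sk^2\binom{n-1}{k}^{-1}\zeta_k
\le\max_{k\ge2}k\Big(\frac{s}{n-1}\Big)^k\Var h .
\]
As $n\ge6$ and $s/(n-1)\le3/5$, the maximum is attained at $k=2$ and is at most $3(s/n)^2$. \qed

\subsection{Lemma \ref{lem:embed} and its proof}

We call a function H\"older of order $i+\theta$, with $i\ge0$ an integer and $0<\theta\le1$, if it is $i$ times continuously differentiable and its derivatives of order $i$ are $\theta$-H\"older.

\begin{lemma}\label{lem:embed}
If $u$ depends on only $k$ coordinates and is H\"older of order $\beta k$ on $Q$, then $\|u\|_\beta<\infty$.
\end{lemma}

\noindent\emph{Proof.} We may restrict $\alpha$ and $J$ to those $k$ coordinates. Since $|\alpha|\le mk$, the function $D^\alpha u$ is H\"older of order $\gamma k$, and hence of every smaller positive order. In particular it is bounded, which settles $J=\emptyset$.

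Otherwise write $\gamma|J|=i+\theta$ with $0<\theta\le1$, so that $i<|J|$. Order the distances $|y_j-x_j|$, $j\in J$, as $t_1\le\dots\le t_{|J|}$. We may assume $t_1>0$. Express the first $i$ differences as integrals of derivatives, use the H\"older property for the next one, and bound the others by the triangle inequality. This bounds $|\Delta_JD^\alpha u(y)|$ by a constant times $t_1\cdots t_i\,t_{i+1}^\theta$.

The exponents $(1,\dots,1,\theta,0,\dots,0)$ have the same total as $(\gamma,\dots,\gamma)$, and their partial sums are at least as large. Since $\log t_j$ is nondecreasing, summation by parts gives $t_1\cdots t_i\,t_{i+1}^\theta\le\prod_jt_j^\gamma$. \qed

\end{document}
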